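\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hmargin=2.8cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bW}{\overline{W}}
\newcommand{\hH}{\widehat{H}}

\title{\bf On the Limits of Averaging in Distributed Kernel Regression with General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Distributed kernel regression (DKR) fits a regularized estimator on each of $m$ data segments of size $n$ and averages the results. For a general convex Lipschitz loss, the generalization bound of Xu, Zhang and Li depends on $n$ alone, so it shows no gain from the total sample size $N=mn$. In this paper, we determine how large the gain can be. We construct a bias-corrected local estimator whose plain average has expected generalization error of order
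\[
N^{-1/(1+\theta)}+(n\log n)^{-\beta/(1+\theta)} .
\]
The first term is the minimax rate for the pooled data, and $\beta\in(1,1+1/\theta)$ is the H\"older exponent of the conditional mean of the loss derivative. The loss itself may have kinks. For the absolute loss and Sobolev kernels, we prove that no average of bounded local estimators does better, even by a logarithmic factor. The largest number of machines that preserves the pooled rate is therefore of exact order $N^{1-1/\beta}\log N$. We also find the critical exponent for all larger $\beta$, and we show that a condition on the noise cannot be avoided.
\end{abstract}

\section{Introduction}

When a dataset is too large for one machine, a common remedy is to cut it into $m$ segments of size $n$, fit a model on each, and average the fits. The scheme needs a single round of communication and almost no work at the center. Its weakness is that averaging reduces the variance of the local fits and leaves their bias unchanged.

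A simple example shows the effect. Suppose that we estimate the median $\log 2$ of a standard exponential distribution from $N=mn$ observations, with $n$ odd. Each local median has mean $\log 2+1/(2n)+O(n^{-2})$. Their average thus has mean squared error of order $N^{-1}+n^{-2}$, and it falls behind the pooled median once $m$ is much larger than $\sqrt N$. One may try to correct the local bias. For losses with kinks, however, this bias depends on the unknown noise density, and in regression that density may change irregularly with the covariate.

For the quadratic loss, averaging is well understood. Zhang et al.\ \cite{ZDW}, Lin et al.\ \cite{LGZ} and Lin and Cevher \cite{LC} obtained the pooled rate for kernel methods, and Shang and Cheng \cite{SC} found the limit on $m$ for smoothing splines. These analyses use the linearity of the estimator in the responses. For a general convex Lipschitz loss, Xu et al.\ \cite[Theorem 3]{XZL} gave a generalization bound of order $n^{-1/(2+s)}$ for distributed kernel regression (DKR), where $s$ is a covering exponent of the kernel. If the target lies in the kernel space, a stability argument \cite{BE} gives $n^{-1/2}$. Neither bound improves with $m$.

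Later work obtained gains under further conditions. Liu et al.\ \cite{LDW} treated smooth, strongly convex losses under a diversity condition on the local fits; their nonparametric rate requires fewer than $\sqrt N$ machines. Closest to our setting, Lian \cite{Lian} bounded the risk of the plain average of kernel quantile estimators. Volgushev et al.\ \cite{VCC} showed that plain averaging cannot go beyond order $\sqrt N$ machines even in linear quantile regression. More recently, Meng et al.\ \cite{MMG} studied robust losses whose scale parameter grows with $N$, and Chang et al.\ \cite{CWLZ} studied smoothed kernel quantile regression over networks. The restriction on $m$ can also be relaxed by communicating repeatedly \cite{TBZ}. These results concern particular procedures. They leave open how accurate a single average can be when the local estimators are chosen as well as possible.

In this paper, we answer that question. Let $N^{-1/(1+\theta)}$ be the pooled minimax rate, and let $\beta$ be the smoothness of the conditional mean of the loss derivative. For median regression, $\beta$ is the smoothness of the conditional distribution function. For $1<\beta<1+1/\theta$, we show that a corrected version of DKR attains the rate
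\begin{equation}\label{rate}
R(N,n)=\max\big\{N^{-1/(1+\theta)},\ (n\log n)^{-\beta/(1+\theta)}\big\}
\end{equation}
for every convex Lipschitz loss and every $m$ (Theorem \ref{main}). For a Sobolev kernel and a target in its space, this replaces the $n^{-1/(2+s)}$ of \cite{XZL} by
\[
N^{-2/(2+s)}+(n\log n)^{-2\beta/(2+s)} .
\]
We then prove a matching lower bound for all averaging estimators (Theorem \ref{lower}). In this range of $\beta$, the critical number of machines is $N^{1-1/\beta}\log N$, whatever the dimension and the smoothness of the target. It exceeds $\sqrt N$ as soon as the noise density is Lipschitz. Our conditions on the distribution are stronger than those of \cite{XZL}. Some strengthening is necessary: without a noise condition, no averaging estimator beats $(n\log n)^{-1/2}$.

The construction borrows three ideas. Taylor polynomials are estimated by products of independent split-sample estimators, as in Koltchinskii and Li \cite{KL}. A logarithm is gained by estimating a band-limited or polynomial approximation, as in Lepski et al.\ \cite{LNS} and Cai and Low \cite{CL}; see also \cite{ZL}. Several resolutions are combined in a telescoping sum, as in multilevel Monte Carlo \cite{Giles}. Our contribution is to place these devices inside a Newton iteration, pairing each frequency band of the loss derivative with its own level of kernel regularization. This pairing removes the effective dimension from the limit on $m$.

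Section \ref{sec2} fixes the notation and describes the algorithm. Section \ref{sec3} proves its generalization bound, and Section \ref{sec4} proves that the bound is optimal. Section \ref{sec5} discusses what remains open.

\section{Corrected Distributed Kernel Regression}\label{sec2}

\subsection{Notations}

Let $(X,Y)$ have distribution $\rho$ on $\mathcal X\times[-M,M]$, where $\mathcal X\subset\mathbb R^d$ is compact and is the support of the marginal $\rho_X$. We observe $N$ independent copies, split into segments $S_1,\dots,S_m$ of size $n$. For a loss $\ell(u,y)$, the risk is $\mE(f)=\E\,\ell(f(X),Y)$, its minimizer is $f_\rho$, and $\mE_B$ is the empirical risk on a sample $B$. We write $\psi(u,y)$ for the right derivative of $\ell$ in $u$ and call
\[
q_x(u)=\E[\psi(u,Y)\mid X=x]
\]
the conditional score.

Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le1$, let $\HK$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$. The operator $L_Kg=\int g(x)K_x\,d\rho_X$ satisfies $\langle L_Kg,v\rangle_K=\int gv\,d\rho_X$ for $v\in\HK$. For $\eta>0$, we define
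\[
\|v\|_{(\eta)}^2=\|v\|_\rho^2+\eta\|v\|_K^2,\qquad \|W\|_*=\|(L_K+\lambda)^{-1/2}W\|_K ,
\]
where $\lambda$ is the final regularization parameter of the algorithm. The norm $\|\cdot\|_*$ is dual to $\|\cdot\|_{(\lambda)}$, and $\|L_Kg\|_*\le\|g\|_\rho$.

Fix a real, even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(z)e^{-\ii\omega z}dz$ equals one near zero and vanishes for $|\omega|\ge1/2$. The smoothed derivative and score are
\[
\psi_h(u,y)=\int\psi(u-hz,y)\varphi(z)\,dz,\qquad q_{x,h}(u)=\E[\psi_h(u,Y)\mid X=x].
\]
Derivatives of these functions are always taken in $u$.

\subsection{The CDKR Algorithm}

DKR truncates and averages the local minimizers of a regularized empirical risk. The corrected algorithm (CDKR) starts from such a minimizer and applies $T$ Newton stages to it on the same machine. Its parameters $T,\delta,\gamma,\theta$, $\lambda_0>\dots>\lambda_T=\lambda$ and $\sigma_1,\dots,\sigma_T$ are specified in Section \ref{assump}. Throughout, $k=\lceil\log n\rceil$.

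A machine cuts its segment into disjoint blocks $B_{-1},B_0,\dots,B_T$ of size $b_0=\lfloor n/(T+2)\rfloor$. From the first two it computes a pilot and a Hessian estimate,
\begin{equation}\label{pilot}
\tilde f=\arg\min_{f\in\HK}\big\{\mE_{B_{-1}}(f)+\lambda_0\|f\|_K^2\big\},\qquad
\hH v=\frac1{b_0}\sum_{(x,y)\in B_0}\widehat w(x,y)v(x)K_x ,
\end{equation}
where
\[
\widehat w(x,y)=\frac{\psi(\tilde f(x)+n^{-\delta},y)-\psi(\tilde f(x)-n^{-\delta},y)}{2n^{-\delta}}\ge0 .
\]
Put $P_\eta=(\hH+\eta)^{-1}$.

Next we define maps $W_t$ from samples to $\HK$, together with their values $V_t=W_t(B_t)$. The map $W_0$ is the constant $\hH\tilde f$. Stage $t\ge1$ uses the scales
\[
\eta_j=2^{2j/\gamma}\lambda_{t-1},\qquad h_j=\sigma_t\eta_j^{-\gamma/2}=2^{-j}h_0,\qquad j=0,\dots,J,
\]
where $J$ is the least $j\ge0$ with $h_j\le a_t:=\sigma_t^{1/(1+\theta)}$. Their dependence on $t$ is suppressed. Let $\Psi_0=\psi_{h_0}$ and $\Psi_j=\psi_{h_j}-\psi_{h_{j-1}}$ for $j\ge1$. Given a sample $B$ of size $b$, take disjoint subsamples $B^1,\dots,B^k$ of size $\lfloor b/(2k)\rfloor$ and let $B'$ be the remainder. With
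\[
A_j=P_{\eta_j}V_{t-1},\qquad F_{ij}=P_{\eta_j}W_{t-1}(B^i),
\]
we set
\begin{align}
\zeta(x,y)&=\sum_{j=0}^J\sum_{l=0}^k\frac{\Psi_j^{(l)}(A_j(x),y)}{l!}\prod_{i=1}^l\{F_{ij}(x)-A_j(x)\},\label{zeta}\\
W_t(B)&=\hH F_{10}-\frac1{|B'|}\sum_{(x,y)\in B'}\zeta(x,y)K_x .\label{update}
\end{align}

\begin{algorithm}[htb]
\caption{The CDKR Algorithm}
\begin{algorithmic}[1]
\STATE Split the sample at random into $S_1,\dots,S_m$.
\STATE On machine $i$, compute (\ref{pilot}) and then $V_1,\dots,V_T$ by (\ref{zeta})--(\ref{update}). Let $\widehat f_i$ be $P_\lambda V_T$ truncated to $[-M-1,M+1]$.
\STATE Return $\bar f=m^{-1}\sum_{i=1}^m\widehat f_i$.
\end{algorithmic}
\end{algorithm}

If $\zeta$ were replaced by $\psi(F_{10}(x),y)$, then $P_\eta W_t(B)$ would be an ordinary regularized Newton step from $F_{10}$. The products in (\ref{zeta}) have independent factors, so in expectation the score is evaluated at the \emph{mean} of the previous estimator. The sum over $j$ evaluates the rapidly oscillating parts of the score at strongly regularized estimators, which have little noise. Beyond the pilot, each machine solves a number of weighted ridge systems that is polynomial in $\log n$.

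\section{Convergence Rate of CDKR}\label{sec3}

\subsection{Preliminaries and Assumptions}\label{assump}

We work under the following conditions, with constants $0<c_0\le1\le C_0$.

\begin{enumerate}
\item[A1] The loss is nonnegative, convex and $L$-Lipschitz in $u$, and $\mE(0)<\infty$.
\item[A2] The function $f_\rho$ is continuous, $\|f_\rho\|_\infty\le M$, and $f_\rho=L_K^rg_\rho$ with $0<r\le1$ and $\|g_\rho\|_\rho\le C_0$.
\item[A3] We have $\|K_x-K_{x'}\|_K\le C_0|x-x'|^{c_0}$. For some $\gamma\in(0,1]$ with $\theta:=\gamma/(2r)<1$,
\[
\|v\|_\infty\le C_0\,\eta^{-\gamma/2}\|v\|_{(\eta)}\qquad(v\in\HK,\ 0<\eta\le1).
\]
\item[A4] For some $\beta>1$ and every $x$, we have $q_x(f_\rho(x))=0$. On the interval $|u-f_\rho(x)|\le c_0$, we have $\|q_x\|_{C^\beta}\le C_0$ and $q_x'\ge c_0$.
\end{enumerate}

Here $C^\beta$ is the H\"older space of functions with $\lceil\beta\rceil-1$ derivatives, the last one being H\"older of order $\beta+1-\lceil\beta\rceil$.

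Condition A1 covers the absolute, quantile, Huber and $\varepsilon$-insensitive losses. It also covers the quadratic loss, continued linearly for $|u|>M+1$. Condition A2 is the usual source condition, and it allows $f_\rho\notin\HK$ when $r<1/2$. The display in A3 is a standard embedding condition (cf.\ \cite{FS}) and always holds with $\gamma=1$. For a Sobolev kernel of order $\tau>d/2$ on a cube, with a design density bounded below, it holds with $\gamma=d/(2\tau)$. The unit ball of $\HK$ then has covering exponent $s=2\gamma$, so $\theta=s/2$ when $r=1/2$.\footnote{The covering condition of \cite{XZL} is written for a ball in the supremum norm. Such a ball is not totally bounded when $\HK$ is dense in $\mathcal C(\mathcal X)$ and $\mathcal X$ is infinite. We read the condition as referring to the unit ball of $\|\cdot\|_K$.} For quantile regression, A4 says that the conditional density is bounded below and of class $C^{\beta-1}$ near the quantile. It requires no smoothness in $x$.

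In this section we assume $\beta<1+1/\theta$. Let $\alpha=\min\{\beta-1,1\}$, and fix $\delta>0$ and an integer $T$ with
\[
4\delta<1-\frac{\beta\theta}{1+\theta},\qquad 5\delta\le r-\frac\gamma2,\qquad T\ge\frac1{\alpha\delta\gamma}.
\]
With $R(N,n)$ as in (\ref{rate}), we choose
\begin{equation}\label{tuning}
\begin{gathered}
\lambda=R(N,n)^{1/(2r)},\qquad\lambda_0=n^{-1/5},\qquad\lambda_t=\lambda_0^{1-t/T}\lambda^{t/T},\\
\sigma_t=k^Tn^{-1/2}\quad(t<T),\qquad\sigma_T=C_\sigma(nk)^{-1/2}.
\end{gathered}
\end{equation}
The constant $C_\sigma\ge1$ is fixed in Lemma \ref{state}. We also write $\Delta=n^{-\alpha\delta}$.

The letters $C$ and $c$ denote positive constants that depend only on $\mathcal X$, $\varphi$, $\delta$, $T$ and the constants in A1--A4. We always take $n$ larger than a constant of this kind. No constant depends on $m$.

The choices above give
\begin{equation}\label{f1}
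n^{-1/\gamma}\le\lambda\le n^{-1/4},\quad\lambda^{-\gamma}\le n^{1-4\delta},\quad\lambda_0^{r-\gamma/2}\le n^{-\delta},\quad\Delta\lambda_{t-1}^r+a_t^\beta\le C\lambda_t^r .
\end{equation}
For the last inequality, note that $n^{1/(20T)}\le\lambda_{t-1}/\lambda_t\le1/\Delta$, that $a_T^\beta\le C\lambda^r$, and that $a_t^\beta\le k^C\lambda^r$ for $t<T$. At every stage we also have
\begin{equation}\label{f2}
J\le k,\qquad h_j\le n^{-\delta},\qquad\eta_j^r=a_t(a_t/h_j)^{1/\theta},\qquad\lambda_{t-1}\le\eta_j\le\lambda_0 .
\end{equation}
Indeed, $h_0\le k^Tn^{-2\delta}$ and $(nk)^{-1/2}\le a_t\le k^{T/2}n^{-1/4}$, while $h_j>a_t/2$ for $1\le j\le J$.

\subsection{Generalization Analysis}

Conditions A1 and A4 give $|q_x(u)|\le C|u-f_\rho(x)|$ for all $u$. Integrating in $u$ and $x$ yields $\mE(f)-\mE(f_\rho)\le C\|f-f_\rho\|_\rho^2$. The local estimators are independent and identically distributed, so
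\begin{equation}\label{decomp}
\E[\mE(\bar f)-\mE(f_\rho)]\le C\Big\{\underbrace{m^{-1}\E\|\widehat f_1-f_\rho\|_\rho^2}_{\text{sample error}}+\underbrace{\|\E\widehat f_1-f_\rho\|_\rho^2}_{\text{squared bias}}\Big\}.
\end{equation}
It is thus enough to study one machine.

Hold the blocks of that machine fixed, and let $B$ be a fresh sample of size $b$. We write $\E'$ for expectation over $B$ and put $[\xi]_p=(\E'|\xi|^p)^{1/p}$. Let $\bW_t=\E'W_t(B)$. The factors in (\ref{zeta}) are independent, so by induction $\bW_t$ does not depend on $b$. Call $(b,p)$ \emph{admissible} at stage $t$ if $b_0(4k)^{t-T}\le b\le b_0$ and $p\in\{T,k\}$, with $p=T$ when $t=T$. We shall propagate three statements:
\begin{enumerate}
\item[(I$_t$)] $\|\bW_t-\hH f_\lambda\|_*\le C\lambda_t^r$, where $f_\eta=(L_K+\eta)^{-1}L_Kf_\rho$.
\item[(II$_t$)] $[\langle W_t(B)-\bW_t,v\rangle_K]_p\le C\sqrt{p/b}\,\|v\|_{(\lambda)}$ for all $v\in\HK$ and admissible $(b,p)$.
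\item[(III$_t$)] $\|P_{\eta_j}(V_t-\bW_t)\|_\infty\le C\sqrt{k/n}\,\eta_j^{-\gamma/2}$ for all scales $\eta_j$ of stage $t+1$.
\end{enumerate}
The constants may grow with $t$, which is harmless because $T$ is fixed. For $t\ge1$, the first two statements depend only on $B_{-1},\dots,B_{t-1}$.

We use three known inequalities. Parts (a) and (b) below are from Pinelis \cite[Theorems 4.1 and 3.5]{Pin}. Part (c) is Bernstein's inequality with intrinsic dimension; see \cite{Min} and \cite[Chapter 7]{Tropp}.

\begin{lemma}\label{tools}
Let $\xi_1,\dots,\xi_b$ be independent, identically distributed and centered, with sum $\Xi$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For real variables and $p\ge2$,
\[
(\E|\Xi|^p)^{1/p}\le C\big\{(pb\,\E\xi_1^2)^{1/2}+p\,(b\,\E|\xi_1|^p)^{1/p}\big\}.
\]
\item[(b)] For vectors of norm at most $R$ in a separable Hilbert space,
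\[
\mathbb P(\|\Xi\|\ge z)\le2\exp\{-z^2/(2bR^2)\}.
\]
\item[(c)] For self-adjoint Hilbert--Schmidt operators of operator norm at most $R$, and any $\omega\ge b\|\E\xi_1^2\|$,
\[
\mathbb P(\|\Xi\|\ge z)\le C\Big(1+\frac{b\operatorname{tr}\E\xi_1^2}{\omega}\Big)\exp\Big\{-\frac{z^2/2}{\omega+Rz/3}\Big\}.
\]
\end{enumerate}
\end{lemma}

\subsubsection{Initial Error Bound}

We begin with the errors caused by regularization and by smoothing.

\begin{lemma}\label{approx}
For $0<\eta'\le\eta\le1$, we have $\eta f_\eta=L_K(f_\rho-f_\eta)$ and
\[
\|f_\eta-f_\rho\|_\rho+\|f_\eta-f_{\eta'}\|_{(\eta')}\le C\eta^r,\qquad\|f_\eta-f_\rho\|_\infty\le C\eta^{r-\gamma/2}.
\]
\end{lemma}

\begin{proof}
The identity is the definition of $f_\eta$. By A2 and the spectral theorem, $\|f_\eta-f_\rho\|_\rho\le C_0\eta^r$. The next bound follows from
\[
f_{\eta'}-f_\eta=(1-\eta'/\eta)(L_K+\eta')^{-1}L_K(f_\rho-f_\eta).
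\]
By A3, it gives $\|f_{\eta/2}-f_\eta\|_\infty\le C\eta^{r-\gamma/2}$. Summing over $\eta,\eta/2,\dots$ proves the last bound, since the uniform limit is continuous and equals $f_\rho$ almost everywhere.
\end{proof}

\begin{lemma}\label{smooth}
Let $0<h\le1$. Then $|h^l\psi_h^{(l)}(u,y)|\le C$ for all $u,y$ and $l\ge0$. If $|u-f_\rho(x)|\le c_0/2$, then
\begin{enumerate}
\item[(a)] $\E[\{h^l\psi_h^{(l)}(u,Y)-\one_{l=0}\,\psi(u,Y)\}^2\mid X=x]\le Ch$ for $l\ge0$;
\item[(b)] $|q_{x,h}^{(l)}(u)-\one_{l=1}\,q_x'(u)|\le Ch^{1+\alpha-l}$ for $l\ge1$;
\item[(c)] $|q_{x,h}(u)-q_x(u)|\le Ch^\beta$ and $|q_{x,h}'(u)-q_x'(u)|\le Ch^{\beta-1}$.
\end{enumerate}
The constants do not depend on $l$.
\end{lemma}

\begin{proof}
The Fourier transform of $\varphi^{(l)}$ is that of $\varphi$ times $(\ii\omega)^l$, and it is supported in $[-1/2,1/2]$. Its derivative of any fixed order $p$ is $O((l+1)^p2^{-l})$. Hence $|\varphi^{(l)}(z)|\le C_p(1+|z|)^{-p}$ uniformly in $l$. Moreover,
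\[
h^l\psi_h^{(l)}(u,y)=\int\psi(u-hz,y)\varphi^{(l)}(z)\,dz,\qquad\int z^i\varphi^{(l)}(z)\,dz=(-1)^ll!\,\one_{i=l}.
\]
The first claim follows from $|\psi|\le L$. Since $\psi$ is monotone,
\[
\E[\{\psi(u-hz,Y)-\psi(u,Y)\}^2\mid X=x]\le2L|q_x(u-hz)-q_x(u)|\le Ch|z| ,
\]
and Minkowski's inequality gives (a).

Now expand $q_x(u-hz)$ about $u$. The remainder is at most $C|hz|^{1+\alpha}$ after the linear term, and at most $C|hz|^\beta$ after the term of degree $\lceil\beta\rceil-1$. This follows from A4 for $|hz|\le c_0/2$, and from $|q_x|\le L$ otherwise. Integrating the first expansion against $\varphi^{(l)}$ gives (b). Integrating the second against $\varphi$ and $\varphi'$ gives (c).
\end{proof}

Let $w(x)=q_x'(f_\rho(x))\in[c_0,C_0]$, and let $Hv=L_K(wv)$ be the Hessian of the risk at $f_\rho$.

\begin{proposition}\label{init}
With probability at least $1-n^{-2/\gamma}$, statements {\rm(I$_0$)--(III$_0$)} hold and
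\begin{equation}\label{hess}
\|(\hH-H)v\|_*\le C\Delta\|v\|_{(\lambda)}\qquad(v\in\HK).
\end{equation}
\end{proposition}

\begin{proof}
Let $g$ minimize $\mE(f)+\lambda_0\|f\|_K^2$. Suppose that $\|v\|_{(\lambda_0)}=C_1\lambda_0^r$. By A3, Lemma \ref{approx} and (\ref{f1}), the function $f_{\lambda_0}+v$ is uniformly within $c_0/2$ of $f_\rho$ for large $n$. At this function, the derivative of the objective in direction $v$ is
\[
\int q_x\big(f_{\lambda_0}(x)+v(x)\big)v(x)\,d\rho_X+2\lambda_0\langle f_{\lambda_0}+v,v\rangle_K\ge c_0\|v\|_{(\lambda_0)}^2-C\lambda_0^r\|v\|_\rho .
\]
Here we used A4 and Lemma \ref{approx}, and $C$ does not depend on $C_1$. The derivative is positive for a large $C_1$, so convexity gives $\|g-f_{\lambda_0}\|_{(\lambda_0)}\le C_1\lambda_0^r$.

We compare $\tilde f$ with $g$ by a standard argument (cf.\ \cite[Chapter 5]{StCh}). Since $q_x$ is continuous at $g(x)$, we have $\E[\psi(g(X),Y)K_X]+2\lambda_0g=0$. The empirical objective therefore has, at $g$, the subgradient
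\[
\xi=\frac1{b_0}\sum_{(x,y)\in B_{-1}}\psi(g(x),y)K_x-\E[\psi(g(X),Y)K_X].
\]
By Lemma \ref{tools}(b), $\|\xi\|_K\le\lambda_0^2$ except with probability $2\exp(-cn^{1/5})$. Strong convexity then gives $\|\tilde f-g\|_K\le\|\xi\|_K/(2\lambda_0)\le\lambda_0$. Thus
\begin{equation}\label{pil}
\|\tilde f-f_{\lambda_0}\|_{(\lambda_0)}\le C\lambda_0^r,\qquad\|\tilde f-f_\rho\|_\infty\le Cn^{-\delta}.
\end{equation}

Condition on such a pilot. By A4, $|\E[\widehat w(x,Y)\mid X=x]-w(x)|\le C\Delta$, so (\ref{hess}) holds with the conditional mean of $\hH$ in place of $\hH$. Put $e_x=(L_K+\lambda)^{-1/2}K_x$. Then $\|e_x\|_K^2\le Cn^{1-4\delta}$ by A3, and $\E[e_X\otimes e_X]\preceq I$. The operator $\widehat w(X,Y)\,e_X\otimes e_X$ has norm at most $R=Cn^{1-3\delta}$ and second moment at most $CR\,\E[e_X\otimes e_X]$. Apply Lemma \ref{tools}(c) with $\omega=Cb_0R$ and $z=b_0n^{-\delta}$. The average of these operators over $B_0$ is within $n^{-\delta}$ of its mean, except with probability $Cn\exp(-cn^\delta)$. This proves (\ref{hess}).

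Finally, (\ref{hess}), (\ref{pil}) and Lemma \ref{approx} give
\[
\|\hH(\tilde f-f_\lambda)\|_*\le C\|\tilde f-f_\lambda\|_{(\lambda)}\le C\lambda_0^r,
\]
which is (I$_0$). The other two statements hold because $W_0$ is constant.
\end{proof}

From now on we work on the event of Proposition \ref{init}. There $\langle(\hH+\eta)v,v\rangle_K\ge c\|v\|_{(\eta)}^2$ for $\lambda\le\eta\le1$, and hence $\|P_\eta W\|_{(\eta)}\le C\|(L_K+\eta)^{-1/2}W\|_K$. In particular,
\begin{equation}\label{P}
\begin{gathered}
\|P_\eta W\|_{(\lambda)}\le\|P_\eta W\|_{(\eta)}\le C\|W\|_*,\\
\|P_\eta K_x\|_{(\lambda)}\le C\eta^{-\gamma/2},\qquad\|\hH v\|_*\le C\|v\|_{(\lambda)} .
\end{gathered}
\end{equation}

The next lemma describes the input of a stage. At stage $t$, put
\[
\mu_j=\E'F_{ij}=P_{\eta_j}\bW_{t-1},\qquad U_{ij}=\frac{F_{ij}-A_j}{h_j},\qquad Q_{j,x}(u)=\E[\Psi_j(u,Y)\mid X=x].
\]
Let $\kappa=\min\{\alpha\delta/4,\ e^{-1-2/\gamma}\}$.

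\begin{lemma}\label{state}
(a) If {\rm(I$_t$)} holds and $\lambda_t\le\eta\le\lambda_0$, then
\[
\|P_\eta\bW_t-f_\eta\|_{(\eta)}+\|P_\eta\bW_t-f_\rho\|_\rho\le C\eta^r,\qquad\|P_\eta\bW_t-f_\rho\|_\infty\le Cn^{-\delta}.
\]
(b) Suppose that {\rm(I$_{t-1}$)--(III$_{t-1}$)} hold and that $(b,p)$ is admissible at stage $t$. If $C_\sigma$ is a large enough constant, then for all $i,j,x$ and $W\in\HK$,
\begin{gather}
[\langle F_{ij}-\mu_j,W\rangle_K]_p\le C\sqrt{pk/b}\,\|W\|_*,\label{weak}\\
\|A_j-f_\rho\|_\infty\le Cn^{-\delta},\qquad[U_{ij}(x)]_p\le\kappa k .\label{U}
\end{gather}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{P}), Lemma \ref{approx}, A3 and the identity
\[
P_\eta\bW_t-f_\eta=P_\eta\big\{(\bW_t-\hH f_\lambda)+\hH(f_\lambda-f_\eta)-L_K(f_\rho-f_\eta)\big\}.
\]

For (b), note that $|B^i|\ge b/(4k)$, so $(|B^i|,p)$ is admissible at stage $t-1$. Statement (II$_{t-1}$) with $v=P_{\eta_j}W$ gives (\ref{weak}). The bound on $A_j$ follows from (a), (III$_{t-1}$) and (\ref{f1}). Taking $v=P_{\eta_j}K_x$ and using (III$_{t-1}$) again, we get
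\[
[U_{ij}(x)]_p\le C\sigma_t^{-1}\sqrt{pk/b}.
\]
For $t<T$, this is at most $Ck^{(1-T)/2}\le\kappa k$. For $t=T$, we have $p=T$ and $b=b_0$, so it is at most $C_2k/C_\sigma$. The constant $C_2$ comes from the earlier stages and does not depend on $C_\sigma$. We take $C_\sigma=\max\{1,C_2/\kappa\}$.
\end{proof}

\subsubsection{Sample Error Bound}

The products in (\ref{zeta}) can amplify noise by the factor
\begin{equation}\label{amp}
\sum_{l\ge0}(\kappa k)^l/l!=e^{\kappa k}\le3n^\kappa .
\end{equation}
We show that this factor only multiplies quantities that are smaller by a larger power of $n$.

\begin{proposition}\label{sample}
For $1\le t\le T$, statements {\rm(I$_{t-1}$)--(III$_{t-1}$)} imply {\rm(II$_t$)}.
\end{proposition}

\begin{proof}
We twice use the following consequence of Minkowski's inequality, valid for a random function $g$ and $p\ge2$:
\begin{equation}\label{mink}
\big[\|vg\|_\rho\big]_p\le\|v\|_\rho\sup_x[g(x)]_p .
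\end{equation}
Write $\langle W_t(B)-\bW_t,v\rangle_K=I_1+I_2$, where $I_2$ is the conditional mean given $B^1,\dots,B^k$.

Given these subsamples, $-I_1$ is the centered average of $\zeta(x,y)v(x)$ over $B'$. By (\ref{zeta}) and Lemma \ref{smooth},
\[
\zeta(x,y)=\psi(A_0(x),y)+\sum_{j=0}^J\sum_{l=0}^k\frac{d_{jl}(x,y)}{l!}\prod_{i=1}^lU_{ij}(x),
\]
where the $d_{jl}$ do not depend on $B$, $|d_{jl}|\le C$, and $\E[d_{jl}(x,Y)^2\mid X=x]\le Cn^{-\delta}$. Let $g(x)^2=\int\zeta(x,y)^2\,d\rho(y|x)$. The factors in each product are independent, so (\ref{U}) and (\ref{amp}) give
\[
[g(x)]_p\le L+Ckn^{\kappa-\delta/2}\le C,\qquad\Big[\sup_y|\zeta(x,y)|\Big]_p\le Ckn^\kappa .
\]
Apply Lemma \ref{tools}(a) conditionally, and then use (\ref{mink}). Since $|B'|\ge b/2$,
\[
[I_1]_p\le C\sqrt{p/b}\,\|v\|_\rho+Cp\,b^{1/p-1}kn^\kappa\|v\|_\infty .
\]
Here $\|v\|_\infty\le Cn^{1/2-2\delta}\|v\|_{(\lambda)}$, $b^{1/p}\le n^\delta$, $\kappa\le\delta/4$ and $n/b\le Ck^T$. Hence $[I_1]_p\le C\sqrt{p/b}\,\|v\|_{(\lambda)}$.

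We turn to $I_2$. By Lemma \ref{smooth}(b), A4 and (\ref{U}),
\[
h_j^{l-1}Q_{j,x}^{(l)}(A_j(x))=\one_{(j,l)=(0,1)}\,w(x)+c_{jl}(x),\qquad\|c_{jl}\|_\infty\le C\Delta\quad(l\ge1).
\]
Put $\bar U_j=\E'U_{ij}$ and $g_{ijl}=c_{jl}\,\bar U_j^{\,l-i}\prod_{i'<i}U_{i'j}$. Telescoping each difference $\prod_{i\le l}U_{ij}-\bar U_j^{\,l}$ gives
\[
I_2=\langle F_{10}-\mu_0,(\hH-H)v\rangle_K-\sum_{j=0}^J\sum_{l=1}^k\frac1{l!}\sum_{i=1}^l\langle F_{ij}-\mu_j,L_K(vg_{ijl})\rangle_K .
\]
The function $g_{ijl}$ is independent of $B^i$, and $[g_{ijl}(x)]_p\le C\Delta(\kappa k)^{l-1}$. We apply (\ref{weak}) conditionally on it, and then use (\ref{hess}), (\ref{mink}) and (\ref{amp}). This yields
\[
[I_2]_p\le C\sqrt{pk/b}\;\Delta\,kn^\kappa\|v\|_{(\lambda)}\le\sqrt{p/b}\,\|v\|_{(\lambda)},
\]
because $\kappa\le\alpha\delta/4$.
\end{proof}

\begin{proposition}\label{anchor}
Let $1\le t<T$. Given blocks $B_{-1},\dots,B_{t-1}$ for which {\rm(II$_t$)} holds, {\rm(III$_t$)} holds with probability at least $1-n^{-2/\gamma}$.
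\end{proposition}

\begin{proof}
Let $G=P_\eta(V_t-\bW_t)$ for one of the scales $\eta$, and take moments over $B_t$. By (II$_t$) and (\ref{P}),
\[
[G(x)]_k\le C\sqrt{k/n}\,\eta^{-\gamma/2},\qquad[G(x)-G(x')]_k\le C\sqrt{k/n}\,\lambda^{-1/2}|x-x'|^{c_0}.
\]
For $i\ge0$, choose a net of $\mathcal X$ with mesh $2^{-i}\lambda^{1/(2c_0)}$ and at most $n^C2^{id}$ points. Link each point to a nearest point of the preceding net. The $k$th moment norm of a maximum of $D$ variables is at most $D^{1/k}$ times the largest individual norm, and $n^{C/k}\le e^C$. Since $G$ is continuous, summing along the links gives
\[
\big[\|G\|_\infty\big]_k\le C\sqrt{k/n}\Big(\eta^{-\gamma/2}+\sum_{i\ge1}2^{id/k-ic_0}\Big)\le C\sqrt{k/n}\,\eta^{-\gamma/2}.
\]
By Markov's inequality, $\|G\|_\infty$ exceeds $e^{1+2/\gamma}$ times this bound with probability at most $n^{-1-2/\gamma}$. There are at most $k+1\le n$ scales.
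\end{proof}

\subsubsection{Bias Bound}

We now show that each stage reduces the bias, until it reaches the order $a_T^\beta$ or the final regularization error.

\begin{proposition}\label{bias}
For $1\le t\le T$, statements {\rm(I$_{t-1}$)--(III$_{t-1}$)} imply {\rm(I$_t$)}.
\end{proposition}

\begin{proof}
Let $\bar\zeta(x)=\E'\int\zeta(x,y)\,d\rho(y|x)$. By independence, the $j$th summand of $\bar\zeta(x)$ is the Taylor polynomial of $Q_{j,x}$ of degree $k$, centered at $A_j(x)$ and evaluated at $\mu_j(x)$. We have $|\mu_j-A_j|\le\kappa kh_j$ by (\ref{U}), and $|Q_{j,x}^{(k+1)}|\le Ch_j^{-k-1}$ by Lemma \ref{smooth}. Each Taylor remainder is therefore at most
\[
C\frac{(\kappa k)^{k+1}}{(k+1)!}\le C(e\kappa)^{k+1}\le Cn^{-2/\gamma}.
\]
It follows that $|\bar\zeta(x)-\sum_jQ_{j,x}(\mu_j(x))|\le C\lambda^r$.

If every $\mu_j$ is replaced by $f_\rho$, the sum telescopes to $q_{x,h_J}(f_\rho(x))$. By Lemma \ref{smooth}(c), this is at most $Ca_t^\beta$ in absolute value. On the interval between $f_\rho(x)$ and $\mu_j(x)$, Lemmas \ref{smooth} and \ref{state}(a) give
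\[
|Q_{0,x}'-w(x)|\le C\Delta,\qquad|Q_{j,x}'|\le Ch_j^{\beta-1}\quad(j\ge1).
\]
Since $\|\mu_j-f_\rho\|_\rho\le C\eta_j^r$, we obtain
\begin{equation}\label{zb}
\|\bar\zeta-w(\mu_0-f_\rho)\|_\rho\le C\Big\{\lambda^r+a_t^\beta+\Delta\lambda_{t-1}^r+\sum_{j=1}^Jh_j^{\beta-1}\eta_j^r\Big\}.
\end{equation}
By (\ref{f2}), the last sum equals
\[
a_t^\beta\sum_{j=1}^J(a_t/h_j)^{1+1/\theta-\beta}.
\]
The exponent is positive and $a_t/h_j\le2^{1+j-J}$, so the sum is at most $Ca_t^\beta$. By (\ref{f1}), the right side of (\ref{zb}) is at most $C\lambda_t^r$.

Finally, $\bW_t=\hH\mu_0-L_K\bar\zeta$, and so
\[
\bW_t-\hH f_\lambda=(\hH-H)(\mu_0-f_\lambda)+L_K\big\{w(\mu_0-f_\rho)-\bar\zeta+w(f_\rho-f_\lambda)\big\}.
\]
Lemmas \ref{approx} and \ref{state}(a) give $\|\mu_0-f_\lambda\|_{(\lambda)}\le C\lambda_{t-1}^r$. In the norm $\|\cdot\|_*$, the first term is thus at most $C\Delta\lambda_{t-1}^r\le C\lambda_t^r$ by (\ref{hess}). The second is at most $C\lambda_t^r$ by (\ref{zb}) and Lemma \ref{approx}.
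\end{proof}

\subsection{Generalization Bound of CDKR}

The four propositions combine into our main upper bound.

\begin{theorem}[Generalization Error]\label{main}
Assume A1--A4 with $1<\beta<1+1/\theta$, and tune CDKR by (\ref{tuning}). There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $m\ge1$,
\[
\E[\mE(\bar f)-\mE(f_\rho)]\le C\Big\{N^{-\frac1{1+\theta}}+(n\log n)^{-\frac\beta{1+\theta}}\Big\}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{init}, and then Propositions \ref{sample}--\ref{bias} stage by stage. This gives an event $\Omega$, determined by $B_{-1},\dots,B_{T-1}$, on which (\ref{P}), (I$_T$) and (II$_T$) hold. Its complement has probability at most $Tn^{-2/\gamma}\le T\lambda^{2r}$.

Fix blocks in $\Omega$ and take moments over $B_T$. Put $F=P_\lambda V_T$ and $\mu=P_\lambda\bW_T$. By Lemma \ref{state}(a), (II$_T$) and (\ref{P}),
\begin{gather*}
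\|\mu-f_\rho\|_\rho\le C\lambda^r,\qquad\|\mu\|_\infty\le M+1/2,\\
[F(x)-\mu(x)]_T\le C\sqrt{\lambda^{-\gamma}/n}\le Cn^{-2\delta}.
\end{gather*}
Truncation changes $F$ by at most $|F-\mu|\one_{|F-\mu|>1/2}\le2^{T-1}|F-\mu|^T$. The mean change is thus at most $Cn^{-2\delta T}\le C\lambda^r$ at every $x$. Truncation also does not increase $|F-f_\rho|$. Outside $\Omega$, we use $|\widehat f_1-f_\rho|\le2M+1$. Altogether,
\[
\|\E\widehat f_1-f_\rho\|_\rho\le C\lambda^r,\qquad\E\|\widehat f_1-f_\rho\|_\rho^2\le C(\lambda^{2r}+\lambda^{-\gamma}/n).
\]
By (\ref{decomp}), the expected generalization error is at most $C(\lambda^{2r}+\lambda^{-\gamma}/N)$. The result follows because $\lambda^{2r}=R(N,n)$ and $\lambda^{-\gamma}\le N^{\theta/(1+\theta)}$.
\end{proof}

Theorem \ref{main} gives the pooled rate whenever $m=O(N^{1-1/\beta}\log N)$. Since $\theta<1$, the value $\beta=2$ is always allowed. Thus kernel quantile regression with a Lipschitz noise density can use $\sqrt N\log N$ machines under any kernel and target covered by A2--A3. If A4 holds with $\beta\ge1+1/\theta$, it also holds with every smaller exponent. For any $\varepsilon>0$, CDKR can then be tuned to attain
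\begin{equation}\label{large}
N^{-1/(1+\theta)}+n^{-1/\theta+\varepsilon}.
\end{equation}

The guarantees of the original DKR can be kept when A2--A4 fail. For $m\ge2$, compute $\bar f$ and the DKR estimator $f^\circ$ of \cite{XZL}, which is bounded by $M$, from $S_1,\dots,S_{m-1}$. Keep $S_m$ at the center. Return $f^\dagger=f^\circ$ if $\mE_{S_m}(\bar f)>\mE_{S_m}(f^\circ)+\varepsilon_n$, and $f^\dagger=\bar f$ otherwise.

\begin{corollary}\label{safe}
Let $\varepsilon_n=C\sqrt{\log n/n}$ with $C$ large enough. Under A1 alone, with probability at least $1-n^{-2/\gamma}$,
\[
\mE(f^\dagger)\le\min\{\mE(\bar f),\ \mE(f^\circ)+2\varepsilon_n\}.
\]
Under the conditions of Theorem \ref{main}, $f^\dagger$ satisfies the bound of that theorem.
\end{corollary}

\begin{proof}
The losses of $\bar f$ and $f^\circ$ differ by at most $L(2M+1)$. By Hoeffding's inequality, their empirical risk difference on $S_m$ is within $\varepsilon_n$ of its mean with the stated probability. The display follows in both cases of the rule. The exceptional event adds at most $Cn^{-2/\gamma}\le CR(N,n)$ to the expected risk.
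\end{proof}

The price $\varepsilon_n$ is of smaller order than the rate $n^{-1/(2+s)}$ of \cite{XZL} for every $s>0$.

\section{Optimality of CDKR}\label{sec4}

\subsection{Averaging Estimators}

We call $\bar f=m^{-1}\sum_i\widehat f_i$ an \emph{averaging estimator} if each $\widehat f_i$ is a measurable function of $S_i$ with $\|\widehat f_i\|_\infty\le n^{C_0}$. The local rules are otherwise arbitrary. They may differ between machines, depend on $N$ and on the model class, and share a random seed independent of the data. Both DKR and CDKR are of this form.

We use the absolute loss, $M=1$, the uniform design on $[0,1]^d$, and the periodic Sobolev kernel
\[
K(x,x')=c_\tau\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-\tau}\cos\{2\pi\omega\cdot(x-x')\},\qquad\tau>d/2,
\]
normalized so that $K(x,x)=1$. It satisfies A3 with $\gamma=d/(2\tau)$. Fix $r\in(\gamma/2,1]$. The source condition in A2 describes a ball in the periodic Sobolev space of order $\nu=2r\tau$, and $\theta=d/(2\nu)$. Let $\mathcal P$ be the class of distributions with this design that satisfy A2, and let $\mathcal P_\beta$ be the subclass that also satisfies A4. We take $C_0$ large enough and $c_0$ small enough, depending on $d,\tau,r,\beta$.

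The mean of an averaging estimator varies slowly with the distribution, however large $m$ is. The next two lemmas make this precise. In this section, $v$ denotes a scalar parameter.

\begin{lemma}\label{poly}
Suppose that $d\rho_v=(1+v\xi)\,d\rho_0$ for $v$ in an interval containing zero, where $\xi$ is bounded. For each $x$, the function $v\mapsto\E_v\bar f(x)$ is a polynomial whose modulus at any $v\in\mathbb C$ is at most $n^{C_0}\exp(n|v|^2\E_0\xi^2/2)$.
\end{lemma}

\begin{proof}
We have $\E_v\widehat f_i(x)=\E_0[\widehat f_i(x)\prod_{z\in S_i}\{1+v\xi(z)\}]$. Since $\E_0\xi=0$, we have $\E_0|1+v\xi|^2=1+|v|^2\E_0\xi^2$. Apply the Cauchy--Schwarz inequality and average over $i$.
\end{proof}

\begin{lemma}\label{entire}
Let $\chi$ be continuous, not identically zero, and zero on $(-\infty,0]$, with $|\chi(v)|\le|v|$. For every $C_1>0$ there is $c>0$ with the following property for all large $k$. If $g$ is entire and $|g(v)|\le\exp\{C_1(k+|v|^2/k)\}$ on $\mathbb C$, then
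\[
\int_{-k}^k\frac{|g(v)-\chi(v)|}{(1+v^2)^2}\,dv\ge c .
\]
\end{lemma}

\begin{proof}
The function $\Theta(\omega)=\int\chi(v)e^{\ii\omega v}(v+\ii)^{-4}dv$ is analytic in the upper half-plane and continuous up to the real axis. It is not identically zero, so it cannot vanish on a real interval. Fix $\omega\ge5C_1$ with $\Theta(\omega)\ne0$, and put
\[
G(v)=(v+\ii)^{-4}\exp(\ii\omega v-2C_1v^2/k).
\]
For $v=v_1+\ii v_2$ with $0\le v_2\le k$,
\[
|g(v)G(v)|\le|v+\ii|^{-4}\exp\{C_1k-C_1v_1^2/k+3C_1v_2^2/k-\omega v_2\}.
\]
Moving the contour to $v_2=k$ shows that $\int_{\mathbb R}gG=O(e^{-C_1k})$. The real half-lines $|v|>k$ contribute $O(k^{-3})$. Hence $\int_{-k}^kgG\to0$ uniformly in $g$, while $\int_{-k}^k\chi G\to\Theta(\omega)$ by dominated convergence. The claim follows because $|G(v)|\le(1+v^2)^{-2}$ on $\mathbb R$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}[Limits of Averaging]\label{lower}
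Let $\beta>1$ and $\varepsilon>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $m\ge1$ and every averaging estimator,
\begin{align*}
\text{(a)}\quad&\sup_{\rho\in\mathcal P_\beta}\E[\mE(\bar f)-\mE(f_\rho)]\ge c\,R(N,n),\\
\text{(b)}\quad&\sup_{\rho\in\mathcal P_\beta}\E[\mE(\bar f)-\mE(f_\rho)]\ge c\,n^{-(1+\varepsilon)/\theta},\\
\text{(c)}\quad&\sup_{\rho\in\mathcal P}\E[\mE(\bar f)-\mE(f_\rho)]\ge c\,(n\log n)^{-1/2}.
\end{align*}
\end{theorem}

\begin{proof}
We begin with three observations.

First, under A4 the conditional excess risk at $u$ is at least $\Phi(|u-f_\rho(x)|)$, where $\Phi(z)=c_0\int_0^z\min(z',c_0)\,dz'$. This function is convex and increasing, and it equals $c_0z^2/2$ for $z\le c_0$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E[\mE(\bar f)-\mE(f_\rho)]\ge\Phi(\E\|\bar f-f_\rho\|_{L^1})\ge\Phi(\|\E\bar f-f_\rho\|_{L^1}).
\end{equation}

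Second, let $q:[-1,1]\to[-1/2,1/2]$ be increasing and continuously differentiable. Consider the law with density $q'/2$ on $(-1,1)$ and atoms $\{1+q(-1)\}/2$ at $-1$ and $\{1-q(1)\}/2$ at $1$. Its score for the absolute loss equals $q$ on $(-1,1)$, and both atoms are at least $1/4$. We specify conditional laws in this way.

Third, partition $[0,1]^d$ into $D$ equal cubes and put $a=D^{-1/(2\theta)}=D^{-\nu/d}$. Let $g_1,\dots,g_D$ be smooth and compactly supported in $(0,1)^d$. Let $f$ equal the rescaled copy of $ag_i$ on cube $i$. Then
\begin{equation}\label{sob}
\|f\|_{H^\nu}^2\le\frac CD\sum_{i=1}^D\|g_i\|_{C^p}^2,\qquad p=\lceil\nu\rceil .
\end{equation}
Indeed, the squared norms of $f$ in $L^2$ and $H^p$ are at most $a^2$ and $a^2D^{2p/d}$ times the right side, and (\ref{sob}) follows by interpolation. Fix a smooth $\phi$, compactly supported in $(0,1)^d$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]^d$. Let $\phi_i$ be its copy on cube $i$, and call $\{\phi_i=1\}$ the core of that cube. The cores have total volume at least $2^{-d}$. Below, $D$ is always the least $d$th power that exceeds the stated value.

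\smallskip
\emph{The second term in (a).} Take $D>(nk)^{\theta/(1+\theta)}$, so that $a^2/D\le1/(nk)$ and $a^2\asymp(nk)^{-1/(1+\theta)}$. Fix a nonzero smooth $\chi$ supported in $[1,2]$ with $0\le\chi\le1$. Let $G$ be the inverse of $z\mapsto z+a^\beta\chi(z/a)$. The perturbation has bounded $C^\beta$ norm and derivative $O(a^{\beta-1})$. For large $n$, therefore, $G$ has bounded $C^\beta$ norm on $[-1,1]$, $G'\ge1/2$, and $G(\pm1)=\pm1$. For $(v_1,\dots,v_D)\in[-k,k]^D$ and $x$ in cube $i$, set
\begin{equation}\label{fam}
q_x(u)=\tfrac14\{G(u)-av_i\phi_i(x)\}.
\end{equation}
Then A4 holds, with
\[
f_\rho(x)=av_i\phi_i(x)+a^\beta\chi(v_i\phi_i(x)).
\]
Since $a^{\beta-1}k^p\le1$, the function $v_i\phi+a^{\beta-1}\chi(v_i\phi)$ has $C^p$ norm at most $C(1+|v_i|)$. By (\ref{sob}), the distribution belongs to $\mathcal P_\beta$ whenever $\sum_iv_i^2\le3D$.

Fix $x$ in the core of cube $i$, and vary only $v=v_i$. Only the two atoms change. Lemma \ref{poly} applies with $\xi(x',y)=a\phi_i(x')y\one_{|y|=1}/3$, for which $\E_0\xi^2\le a^2/(9D)$. Thus $g(v)=a^{-\beta}\{\E_v\bar f(x)-av\}$ satisfies the growth condition of Lemma \ref{entire} with a fixed $C_1$, and
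\begin{equation}\label{line}
\int_{-k}^k\frac{|\E\bar f(x)-f_\rho(x)|}{(1+v_i^2)^2}\,dv_i\ge ca^\beta .
\end{equation}

Now draw the $v_i$ independently from the density proportional to $(1+v^2)^{-2}$ on $[-k,k]$, whose second moment is at most one. With probability at least $1/2$, we have $\sum_{i'\ne i}v_{i'}^2\le2D$. Since $k^2\le D$, every value of $v_i$ then gives a member of $\mathcal P_\beta$. Integrate (\ref{line}) over this event and over the cores. The prior mean of $\one_{\rho\in\mathcal P_\beta}\|\E\bar f-f_\rho\|_{L^1}$ is then at least $ca^\beta$. By (\ref{jensen}), some $\rho\in\mathcal P_\beta$ has expected error at least $ca^{2\beta}\asymp(n\log n)^{-\beta/(1+\theta)}$.

\smallskip
\emph{The first term in (a).} This is Assouad's argument. Take $D>N^{\theta/(1+\theta)}$ and use (\ref{fam}) with $G(u)=u$ and $v_i=\pm1$. All these distributions lie in $\mathcal P_\beta$. Two of them that differ in one sign have chi-square divergence at most $6\E_0\xi^2\le a^2/D\le1/N$. By Pinsker's inequality, their $N$-fold products are within $2^{-1/2}$ in total variation. On the corresponding core, $\E|\bar f(x)-f_\rho(x)|$ therefore averages at least $(1-2^{-1/2})a$ over the two signs. Averaging over all signs and using (\ref{jensen}) gives the bound $ca^2\asymp N^{-1/(1+\theta)}$.

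\smallskip
\emph{Part (b).} Take $D>n^{1+\varepsilon}$. For $v_i\in[0,1]$ and $x$ in cube $i$, set
\[
q_x(u)=\tfrac18\{(1+v_i)u-a\phi_i(x)\},\qquad f_\rho(x)=\frac{a\phi_i(x)}{1+v_i}.
\]
These distributions lie in $\mathcal P_\beta$ by (\ref{sob}). When only $v=v_i$ varies, Lemma \ref{poly} applies with $|\xi|\le1$ and $\xi=0$ outside cube $i$. Hence $|\E_v\bar f(x)|\le2n^{C_0}$ on the disc $|v|\le n^{\varepsilon/2}$. By Cauchy's estimates, its $l$th Taylor coefficient is at most $2n^{C_0-l\varepsilon/2}$. So $a^{-1}\E_v\bar f(x)$ is, uniformly on $[0,1]$, within $o(1)$ of a polynomial whose degree is bounded independently of $n$. The function $1/(1+v)$ has positive $L^1[0,1]$ distance from the polynomials of that degree. Averaging over uniform $v_1,\dots,v_D$ and over the cores, we find a distribution with $\|\E\bar f-f_\rho\|_{L^1}\ge ca$. Now use (\ref{jensen}).

\smallskip
\emph{Part (c).} Here let $a=(nk)^{-1/2}$. Let $Y=\pm1$ be independent of $X$, with mean $av$ and $|v|\le k$. Then $f_\rho=\operatorname{sign}v$ is constant, so $\rho\in\mathcal P$. The conditional excess risk at $u$ is at least $a|v||u-\operatorname{sign}v|$. The expected generalization error is thus at least
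\[
2a\,|g(v)-\max(v,0)|,\qquad g(v)=\frac v2\Big\{1+\int\E_v\bar f(x)\,dx\Big\}.
\]
Apply Lemma \ref{poly} with $\xi=ay$, and then Lemma \ref{entire} with $\chi(v)=\max(v,0)$.
\end{proof}

Part (c) explains why a condition such as A4 is needed. Without it, no number of machines and no local correction can improve the single-machine rate $n^{-1/2}$ by more than a factor $\sqrt{\log n}$, even for constant targets. With it, the two theorems determine the admissible number of machines.

\begin{corollary}
Consider $\mathcal P_\beta$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $1<\beta<1+1/\theta$, the minimax risk over averaging estimators is of exact order $R(N,n)$. It is $O(N^{-1/(1+\theta)})$ if and only if $m=O(N^{1-1/\beta}\log N)$.
\item[(b)] If $\beta\ge1+1/\theta$ and $\varepsilon>0$, the rate $N^{-1/(1+\theta)}$ is attainable by averaging for $m\le N^{1/(1+\theta)-\varepsilon}$, and it is not attainable for $m\ge N^{1/(1+\theta)+\varepsilon}$.
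\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems \ref{main} and \ref{lower}(a), because $N=O((n\log n)^\beta)$ is equivalent to $N^{1/\beta}/\log N=O(n)$. Part (b) follows from (\ref{large}) and Theorem \ref{lower}(b), each applied with a small enough $\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec5}

We have found the best rate that splitting and averaging can guarantee for kernel regression with convex Lipschitz losses. For $1<\beta<1+1/\theta$, an average of suitably corrected local estimators behaves like a single estimator trained on $\min\{N,(n\log n)^\beta\}$ observations. For the absolute loss and Sobolev kernels, no average does better.

Several questions remain. CDKR uses the smoothness indices and the constants of the model, and its repeated sample splitting makes the constants large. We have not tested it numerically, and an adaptive, more economical version would be useful. For $\beta\ge1+1/\theta$, our bounds determine the exponent but not the subpolynomial factors. Finally, the lower bounds concern averaging only. They do not restrict protocols in which the center combines the local outputs in other ways.

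\begin{thebibliography}{99}

\bibitem{BE} Bousquet, O. and Elisseeff, A. (2002) Stability and generalization. \emph{Journal of Machine Learning Research}, \textbf{2} 499--526.

\bibitem{CL} Cai, T. and Low, M. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, \textbf{39} 1012--1041.

\bibitem{CWLZ} Chang, J., Wang, Y., Lian, H. and Zhou, W.-X. (2026) Harnessing collaborative networks for nonparametric quantile learning. arXiv:2611.13754.

\bibitem{FS} Fischer, S. and Steinwart, I. (2020) Sobolev norm learning rates for regularized least-squares algorithms. \emph{Journal of Machine Learning Research}, \textbf{21}.

\bibitem{Giles} Giles, M. (2008) Multilevel Monte Carlo path simulation. \emph{Operations Research}, \textbf{56} 607--617.

\bibitem{KL} Koltchinskii, V. and Li, M. (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

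\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, \textbf{113} 221--253.

\bibitem{Lian} Lian, H. (2022) Distributed learning of conditional quantiles in the reproducing kernel Hilbert space. \emph{Advances in Neural Information Processing Systems}, \textbf{35}.

\bibitem{LC} Lin, J. and Cevher, V. (2018) Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. arXiv:1801.07226.

\bibitem{LGZ} Lin, S.-B., Guo, X. and Zhou, D.-X. (2017) Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, \textbf{18}.

\bibitem{LDW} Liu, Y., Ding, L. and Wang, W. (2020) Theoretical analysis of divide-and-conquer ERM: beyond square loss and RKHS. arXiv:2003.03882.

\bibitem{MMG} Meng, J.-Y., Mao, Y. and Guo, Z.-C. (2026) Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.

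\bibitem{Min} Minsker, S. (2017) On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics and Probability Letters}, \textbf{127} 111--119.

\bibitem{Pin} Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, \textbf{22} 1679--1706.

\bibitem{SC} Shang, Z. and Cheng, G. (2017) Computational limits of a distributed algorithm for smoothing spline. \emph{Journal of Machine Learning Research}, \textbf{18}.

\bibitem{StCh} Steinwart, I. and Christmann, A. (2008) \emph{Support Vector Machines}. Springer, New York.

\bibitem{TBZ} Tan, K. M., Battey, H. and Zhou, W.-X. (2021) Communication-constrained distributed quantile regression with optimal statistical guarantees. arXiv:2110.13113.

\bibitem{Tropp} Tropp, J. (2015) An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, \textbf{8} 1--230.

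\bibitem{VCC} Volgushev, S., Chao, S.-K. and Cheng, G. (2019) Distributed inference for quantile regression processes. \emph{Annals of Statistics}, \textbf{47} 1634--1662.

\bibitem{XZL} Xu, C., Zhang, Y. and Li, R. (2015) On the feasibility of distributed kernel regression for big data. arXiv:1505.00869.

\bibitem{ZDW} Zhang, Y., Duchi, J. and Wainwright, M. (2015) Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, \textbf{16} 3299--3340.

\bibitem{ZL} Zhou, F. and Li, P. (2019) A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint.

\end{thebibliography}
\end{document}
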